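# Trusting a list: sharp generalization bounds for Bayesian Sets

Claude

*Autonomous unpublished manuscript*

**Abstract** Bayesian Sets scores items by their similarity to a seed of $m$ examples, and it is often run on strongly dependent features. Letham, Rudin and Heller showed that a new relevant item scores, on average, almost as highly as the seed. Their bound has order $1/\sqrt{m\delta}$ at confidence $1-\delta$ and deteriorates when a feature is rare. We replace it with an empirical Bernstein bound that is computed from the seed scores alone and has no dependence on the number or rarity of the features. For every distribution, its leading term is optimal at high confidence among all valid bounds. We also determine the worst-case gap, up to a universal constant, for every prior, seed size and dimension. For a fixed prior shared by the features we find the exact asymptotic constant, uniformly over $\delta\le1/4$. At fixed confidence the true rate is $1/(\sqrt m\log m)$.

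**Keywords** Set completion · Bayesian Sets · Generalization bounds · Empirical Bernstein inequality

## 1 Introduction

Our goal is to determine how much a seed of examples reveals about the scores of relevant items that have not yet been seen. Suppose a user supplies some festivals in a city and asks for more. The system of Letham et al. (2013) describes each candidate by the internet domains that mention it, and ranks the candidates with Bayesian Sets (Ghahramani and Heller 2005). The seed festivals tend to score well, because the score was fitted to them. The user needs the other festivals to score well too.

This setting is hard on a generalization bound. Domains vastly outnumber seed items, they copy from one another, and most of them mention almost nothing. A useful bound has to tolerate all three difficulties.

The contribution of this paper is a set of bounds that do so, together with matching lower bounds. The main result says that the average seed score can be treated as if the scoring function had been fixed in advance, at an additional cost of order $\log(1/\delta)/m$.

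We know of two earlier bounds for this problem, both due to Letham et al. (2013). One grows with the number of features. The other, their main theorem, is polynomial in $1/\delta$ and depends on the rarest feature. Both decay as $1/\sqrt m$. The bounds here remove all of these dependencies and decay faster: as $1/(\sqrt m\log m)$ in the worst case for a fixed prior, and as $1/m$ when there are many weakly correlated features.

## 2 Algorithm

**Scoring:** Items are vectors $x\in\{0,1\}^N$, the seed is $S=\{x^1,\dots,x^m\}$, and $\mu_j:=\frac1m\sum_s x_j^s$. Feature $j$ has a Beta prior with parameters $\alpha_j,\beta_j>0$. Let $\gamma_{\min}:=\min_j\min\{\alpha_j,\beta_j\}$ and $L:=\log(1+m/\gamma_{\min})$. The normalized score of Letham et al. (2013) is

$$f_S(x):=\frac1{NL}\sum_{j=1}^N\left[x_j\log\Big(1+\frac{m\mu_j}{\alpha_j}\Big)+(1-x_j)\log\Big(1+\frac{m(1-\mu_j)}{\beta_j}\Big)\right]\in[0,1].\tag{1}$$

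The coefficient of $x_j$ is $w_j(\mu_j)/(NL)$, where

$$w_j(u):=\log\Big(1+\frac{mu}{\alpha_j}\Big)-\log\Big(1+\frac{m(1-u)}{\beta_j}\Big).$$

**Generalization:** Throughout, $m\ge2$, $\delta\in(0,1)$, and the seed items are drawn independently from an arbitrary distribution $\mathcal D$ on $\{0,1\}^N$. Write $p_j:=\mathbb E[x_j]$. The mean and variance of the seed scores are

$$\bar f:=\frac1m\sum_s f_S(x^s),\qquad \hat\sigma^2:=\frac1m\sum_s\big(f_S(x^s)-\bar f\big)^2.$$

The generalization gap is

$$G:=\bar f-\mathbb E_{x\sim\mathcal D}[f_S(x)]=\frac1{NL}\sum_{j=1}^N(\mu_j-p_j)\,w_j(\mu_j).\tag{2}$$

## 3 Theoretical results

Proposition 1 and Theorem 1 of Letham et al. (2013) state that each of the following holds with probability at least $1-\delta$:

$$G\le\sqrt{\frac{\log(2N/\delta)}{2m}},\tag{3}$$

$$G\le\sqrt{\frac1{2m\delta}+\frac6{g(m)\delta}+O\Big(\frac1{m^2\log m}\Big)}.\tag{4}$$

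Here $g(m)=(\gamma_{\min}+(m-1)p_{\min})\log(1+(m-1)/\gamma_{\min})$, and $p_{\min}=\min_j\min\{p_j,1-p_j\}$ is assumed positive.

We start with a bound that holds for all priors at once, so that the prior may be fitted to the data. Define

$$\rho:=\max_j\Big|\log\frac{\beta_j}{\alpha_j}\Big|,\qquad \lambda(\rho):=\max_{0<u<1}\sqrt{u(1-u)}\,\big(\rho+|\operatorname{logit}u|\big)=\max_{\xi\ge0}\frac{\xi+\rho/2}{\cosh\xi},$$

where $\operatorname{logit}u=\log\frac u{1-u}$. The value $\lambda(0)=0.6627\ldots$ is the Laplace limit constant, and $\lambda(\rho)\le\lambda(0)+\rho/2$.

**Proposition 1** *Let $t=\log(2e/\delta)$. With probability at least $1-\delta$, simultaneously for all priors,*

$$|G|\le\min\left\{\sqrt{\frac t{2m}},\ \ \frac{\lambda(\rho)}L\sqrt{\frac{2t}m}+1-e^{-t/m}\right\}.$$

The first entry is elementary. It is already smaller than (3) when $N\ge3$, and smaller than the explicit part of (4) when $\delta\le1/3$. The second entry improves the rate in $m$. All proofs are in the supplement.

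From now on the prior is fixed before the seed is drawn. Our main result adapts to the distribution.

**Theorem 1** *Let $t=\log(9/\delta)$. For every $N$, every prior and every $\mathcal D$, with probability at least $1-\delta$,*

$$\left|\,\mathbb E_{x\sim\mathcal D}[f_S(x)]-\frac1m\sum_{s=1}^m f_S(x^s)\right|\le\hat\sigma\sqrt{\frac{2t}m}+\frac{8t}m.$$

*Moreover, $\hat\sigma\le\min\{1/2,\lambda(\rho)/L\}$ for every seed, and $\mathbb E\hat\sigma\le\sqrt{\kappa/N}+2/\sqrt m$, where $\kappa$ is the largest eigenvalue of the covariance matrix of $x$.*

The proof compares $f_S$ with the score built from the true frequencies $p_j$. We show that one quantity controls the effect of fitting on both the gap and the standard deviation: the relative entropy between $\mu_j$ and $p_j$, averaged over features. This average has an exponential tail however the features depend on each other.

If $\kappa$ is bounded and $N\ge m$, the expected width in Theorem 1 is $O(t/m)$. Rare features also help, since $\kappa/N\le\frac1N\sum_jp_j(1-p_j)$. This is the opposite of what (4) suggests.

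One might hope to certify a higher expected score by another method, such as cross-validation. The next theorem limits every method, at every distribution.

**Theorem 2** *Let $\delta\le1/4$ and $\tau=\log(1/\delta)$. Let $T$ be any function of the seed such that $\mathbb P\big(\mathbb E_{x\sim\mathcal D}[f_S(x)]\ge T(S)\big)\ge1-\delta$ for all $\mathcal D$. Then for every $\mathcal D$, with probability at least $1/2$,*

$$T(S)\le\bar f-\hat\sigma\,\frac{\sqrt{2\tau}-10}{\sqrt m}+\frac{4\tau+55}m.$$

On this event, $T$ exceeds the lower confidence bound of Theorem 1 by at most $13\hat\sigma/\sqrt m+O(\tau/m)$. The leading term $\hat\sigma\sqrt{2\tau/m}$ is therefore optimal as $\delta\to0$, including its constant.

The bounds (3) and (4) do not depend on the seed. The best seed-independent bound that is valid for all distributions is

$$Q:=\inf\{\epsilon\ge0:\ \mathbb P(G>\epsilon)\le\delta\text{ for all }\mathcal D\}.$$

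It is governed by two numbers per feature,

$$K_j:=\max_{0\le u\le1}\sqrt{u(1-u)}\,|w_j(u)|,\qquad M_j:=\max_{0\le u\le1}|w_j(u)|=\log\Big(1+\frac m{\min\{\alpha_j,\beta_j\}}\Big).$$

Let $\bar K$ and $\bar M$ be their averages over $j$.

**Theorem 3** *Let $t=\log(2e/\delta)$ and*

$$B:=\frac1L\min\left\{\bar M,\ \ \bar K\sqrt{\frac{2t}m}+\bar M\big(1-e^{-t/m}\big)\right\}.$$

*There is a universal constant $c>0$ such that $cB\le Q\le B$ for every $m$, every $N$, every prior and every $\delta\le1/4$.*

For example, if all $\alpha_j$ and $\beta_j$ are equal, then up to universal constants

$$Q\asymp\min\left\{1,\ \frac1{1+L}\sqrt{\frac{\log(1/\delta)}m}+\frac{\log(1/\delta)}m\right\}.\tag{5}$$

A stronger symmetric prior makes $L$ smaller, so it never improves the order of the worst-case gap.

Finally, we identify the constant. Let $\Phi$ be the standard normal distribution function and $z_\delta:=\Phi^{-1}(1-\delta)$.

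**Theorem 4** *Fix $\gamma>0$ and $\rho_0\ge0$, and let*

$$F:=\min\left\{1,\ \max\left\{\frac{\lambda(\rho_0)\,z_\delta}{\sqrt m\,\log(1+m/\gamma)},\ 1-\delta^{1/m}\right\}\right\}.$$

*There is a sequence $\varepsilon_m\to0$, depending only on $\gamma$ and $\rho_0$, such that for all $N$ and all $\delta\le1/4$:*

*(a) every prior with $\gamma_{\min}=\gamma$ and $\rho\le\rho_0$ has $Q\le(1+\varepsilon_m)F$;*

*(b) the prior $\alpha_j=\gamma$, $\beta_j=\gamma e^{\rho_0}$ has $Q\ge(1-\varepsilon_m)F$.*

The two terms of the maximum cross near $\log(1/\delta)=2\lambda(\rho_0)^2m/\log^2m$. Below this threshold, the worst case is a Gaussian fluctuation of perfectly correlated features. For a symmetric prior these have frequency about $0.083$ or $0.917$. Above the threshold, the worst case is a seed that entirely misses one kind of relevant item.

The factor $\log m$ comes from the normalization in (1). For the unnormalized per-feature score $Lf_S$, at fixed confidence, (3) and (4) give a gap of order $(\log m)/\sqrt m$, while Theorem 4 gives $\lambda(\rho_0)z_\delta/\sqrt m$.

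## 4 Numerical comparison

Table 1 evaluates the seed-independent bounds. For (4) we take the most favorable value $p_{\min}=1/2$ and omit the $O(\cdot)$ term.

**Table 1** Bounds on the gap for $\alpha_j=\beta_j=1$, $N=10^6$ and $\delta=0.05$

| $m$ | Bound (4) | Bound (3) | Proposition 1 |
|---|---|---|---|
| 20 | 2.1 | 0.66 | 0.34 |
| 100 | 0.78 | 0.30 | 0.090 |
| 1,000 | 0.21 | 0.094 | 0.014 |
| 10,000 | 0.060 | 0.030 | 0.0027 |

The constant 8 in Theorem 1 is not optimized, and at these seed sizes Proposition 1 is the tighter of the two for this prior. Theorem 1 gains when $m$ is large and $\hat\sigma$ is below its worst-case value.

## 5 Related work

The closest work is Letham et al. (2013), from which we take the score, the problem and identity (2). Their proof of (4) uses the pointwise hypothesis stability of Bousquet and Elisseeff (2002).

General stability bounds have since improved considerably. Following Feldman and Vondrák (2019) and Bousquet et al. (2020), Nguyen-Cung and Nguyen (2026) bound the gap of an $\eta$-uniformly stable algorithm by $O(\eta\log(1/\delta)+\sqrt{\log(1/\delta)/m})$. Dewasurendra (2026) shows that this is sharp for that class. For Bayesian Sets, however, $\eta$ is at least of order $1/\log m$ (Letham et al. 2013, supplement). Even the second term alone is larger than the rate in Theorem 4. Abou-Moustafa and Szepesvári (2019) obtain exponential bounds under weaker, distribution-dependent notions of stability.

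There is also closely related work on empirical log-likelihoods. Zhao (2020) proves parameter-free concentration for the log-likelihood of independent Bernoulli variables at their true parameters. The boundedness of $p\log^2p$ used there is also the reason for our gain of $\log m$. Agrawal (2020) and Mourtada (2025) give tail bounds for the relative entropy of empirical and smoothed distributions. Splitting a plug-in estimate into a linear term and a relative entropy remainder is classical in entropy estimation (see Antos and Kontoyiannis 2001). Here the score is fitted and evaluated on the same sample, and we need remainder bounds that are uniform over priors and also control the empirical variance.

Empirical Bernstein inequalities for a fixed function are due to Audibert et al. (2009) and Maurer and Pontil (2009), and our proof uses the former. Shekhar and Ramdas (2023) give lower bounds on the width of confidence intervals for a bounded mean. Theorem 2 applies the standard change-of-measure method to a target that itself depends on the sample. Our treatment of dependent features is the subadditivity of conditional value-at-risk (see Rockafellar and Uryasev 2000). The Gaussian part of our worst-case lower bounds uses the binomial inequality of Zubkov and Serov (2013), which they trace to Alfers and Dinges.

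## 6 Conclusions

The seed scores of Bayesian Sets provide their own error bar, for any number of features and any dependence among them. Its leading term is optimal at high confidence. The worst-case gap is now known up to a constant for every prior, and asymptotically exactly for a fixed shared prior.

Like the earlier bounds, these results assume a fixed feature set and an independently sampled seed. They do not cover seeds enlarged by implicit feedback. The best constant in the second term of Theorem 1 also remains open.

## References

Abou-Moustafa K, Szepesvári C (2019) An exponential Efron-Stein inequality for $L_q$ stable learning rules. arXiv:1903.05457

Agrawal R (2020) Finite-sample concentration of the multinomial in relative entropy. arXiv:1904.02291

Antos A, Kontoyiannis I (2001) Convergence properties of functional estimates for discrete distributions. Random Struct Algorithms 19:163–193

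Audibert JY, Munos R, Szepesvári C (2009) Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. Theor Comput Sci 410:1876–1902

Bousquet O, Elisseeff A (2002) Stability and generalization. J Mach Learn Res 2:499–526

Bousquet O, Klochkov Y, Zhivotovskiy N (2020) Sharper bounds for uniformly stable algorithms. In: COLT '20

Dewasurendra P (2026) The sharp tail of uniform stability. arXiv:2608.24098

Feldman V, Vondrák J (2019) High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In: COLT '19

Ghahramani Z, Heller KA (2005) Bayesian sets. In: NIPS '05, pp 435–442

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58:13–30

Letham B, Rudin C, Heller KA (2013) Growing a list. Data Min Knowl Disc 27:372–395

Maurer A, Pontil M (2009) Empirical Bernstein bounds and sample variance penalization. In: COLT '09

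Mourtada J (2025) Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787

Nguyen-Cung T, Nguyen BT (2026) Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870

Rockafellar RT, Uryasev S (2000) Optimization of conditional value-at-risk. J Risk 2(3):21–41

Shekhar S, Ramdas A (2023) On the near-optimality of betting confidence sets for bounded means. arXiv:2310.01547

Zhao Y (2020) A note on new Bernstein-type inequalities for the log-likelihood function of Bernoulli variables. arXiv:1909.00250

Zubkov AM, Serov AA (2013) A complete proof of universal inequalities for the distribution function of the binomial law. Theory Probab Appl 57:539–544

---

# Supplement to Trusting a list

Section 1 states the published results that we use, and Section 2 gives the proofs.

## 1 Notation and known results

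Let $\mathrm{kl}(u,p):=u\log\frac up+(1-u)\log\frac{1-u}{1-p}$. Put $d_j:=\mathrm{kl}(\mu_j,p_j)$ and $\bar d:=\frac1N\sum_jd_j$. If $p_j\in\{0,1\}$, then $\mu_j=p_j$ almost surely and $d_j=0$, and the deviation bounds below are trivial for that feature. Differentiation in $p$ gives

$$\mathrm{kl}(u,p)=\int_u^p\frac{q-u}{q(1-q)}\,dq\ \ge\ 2(u-p)^2.\tag{S1}$$

We use four known results.

**(F1)** (Hoeffding 1963, Theorem 1, applied to both tails.) For $\xi\ge0$, $\mathbb P(md_j>\xi)\le2e^{-\xi}$.

**(F2)** (Audibert et al. 2009, Theorem 1.) Let $X_1,\dots,X_m$ be i.i.d. in $[0,1]$, with average $\bar X$ and $V=\frac1m\sum_s(X_s-\bar X)^2$. For $t>0$, with probability at least $1-3e^{-t}$, we have $|\bar X-\mathbb EX_1|\le\sqrt{2Vt/m}+3t/m$.

**(F3)** (Zubkov and Serov 2013.) If $1\le k<m$ and $0<p<k/m$, then $\mathbb P(\mathrm{Bin}(m,p)\ge k)\ge1-\Phi\big(\sqrt{2m\,\mathrm{kl}(k/m,p)}\big)$.

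**(F4)** (Berry–Esseen.) Let $W$ be centered, with $\|W\|_2>0$. The distribution function of the standardized sum of $m$ independent copies of $W$ is uniformly within $\|W\|_3^3/(\|W\|_2^3\sqrt m)$ of $\Phi$.

## 2 Proofs

### 2.1 A bound for all priors

The first lemma replaces the union bound over features.

**Lemma S1.** *Let $\delta\in(0,1]$, and call an event large if its probability is at least $\delta$.*

*(a) If $X$ is a function of the seed and $\mathbb E[X\mid A]\le b$ for every large $A$, then $\mathbb P(X>b)<\delta$.*

*(b) For every large $A$ and $\xi\ge0$,*

$$\mathbb E[(md_j-\xi)_+\mid A]\le\frac{2e^{-\xi}}\delta,\qquad \mathbb E[d_j\mid A]\le\frac{\log(2e/\delta)}m.$$

*(c) $\mathbb P\big(\bar d>\log(2e/\delta)/m\big)<\delta$, and $\mathbb E\bar d\le\log(2e)/m$.*

*Proof.* If $\{X>b\}$ were large, conditioning on it would contradict the hypothesis of (a). Integrating (F1) gives $\mathbb E(md_j-\xi)_+\le2e^{-\xi}$, and dividing by $\mathbb P(A)$ gives the first bound in (b). The second follows from $md_j\le\xi+(md_j-\xi)_+$ with $\xi=\log(2/\delta)$. For (c), average (b) over $j$ and apply (a). The case $\delta=1$ of (b) gives the expectation. □

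The next lemma refines the usual Bernstein-type inversion of relative entropy. It is an equality at $u\in\{0,1\}$.

**Lemma S2.** *Let $u\in[0,1]$, $p\in(0,1)$, $v=u(1-u)$ and $d=\mathrm{kl}(u,p)$. Then*

$$|u-p|\le\sqrt{2vd}+1-e^{-d}.$$

*Proof.* Let $\psi(\xi)=\sqrt{2v\xi}+1-e^{-\xi}$. For $\xi>0$,

$$\psi'=\sqrt{v/(2\xi)}+e^{-\xi}\ge v/\psi+1-\psi.$$

A point $q$ at distance $r$ from $u$ satisfies $q(1-q)\le v+r-r^2$. If $|u-p|>\psi(d)$, then (S1) gives

$$d>\int_0^{\psi(d)}\frac{r\,dr}{v+r-r^2}=\int_0^d\frac{\psi\psi'}{v+\psi-\psi^2}\,d\xi\ge d,$$

a contradiction. □

Complementing feature $j$ and exchanging $\alpha_j$ with $\beta_j$ leaves (1) unchanged and replaces $w_j(u)$ by $-w_j(1-u)$. It preserves $K_j$, $M_j$, $\rho$ and $Q$. We therefore assume from now on that $\alpha_j\le\beta_j$ for every $j$. Each $w_j$ is increasing, and $M_j=w_j(1)\le L$.

**Lemma S3.** *For $0<u<1$, $|w_j(u)|\le\rho+|\operatorname{logit}u|$, and hence $K_j\le\lambda(\rho)$. Also $w_j(1/2)\ge0$ and*

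$$\tfrac{\sqrt2}3\,w_j(2/3)\le K_j\le w_j(2/3).$$

*Proof.* Put $a=\alpha_j/m$, $b=\beta_j/m$ and $k=1/(2b+1)<1$. Then $w_j=\phi+\chi$, where

$$\phi(u)=\log\frac{1+u/a}{1+u/b},\qquad\chi(u)=\log\frac{b+u}{b+1-u}=2\operatorname{artanh}\big(k(2u-1)\big).$$

We have $0\le\phi\le\log(b/a)\le\rho$ and $\chi(1/2)=0$. Convexity of $\operatorname{artanh}$ on $[0,1)$ gives $|\chi(u)|\le k|\operatorname{logit}u|$. This proves the claims before the display.

The lower bound on $K_j$ follows by taking $u=2/3$. For the upper bound, $\phi'(u)=(b-a)/((a+u)(b+u))$, so $\phi$ is nondecreasing and concave, with $\phi(0)=0$. Hence $\phi\le\phi(1)\le\frac32\phi(2/3)$. Also $\chi(2/3)\ge2k/3\ge k\lambda(0)$. Therefore

$$K_j\le\tfrac34\phi(2/3)+k\lambda(0)\le w_j(2/3).\qquad\square$$

*Proof of Proposition 1.* By (2) and Lemma S2,

$$|G|\le\frac1{NL}\sum_j\Big[K_j\sqrt{2d_j}+M_j\big(1-e^{-d_j}\big)\Big].\tag{S2}$$

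Lemma S3 and concavity give $|G|\le\lambda(\rho)\sqrt{2\bar d}/L+1-e^{-\bar d}$. From $|w_j|\le L$ and (S1) we also have $|G|\le\frac1N\sum_j|\mu_j-p_j|\le\sqrt{\bar d/2}$. The event $\{\bar d\le t/m\}$ does not involve the prior, and it has probability at least $1-\delta$ by Lemma S1(c). □

### 2.2 The empirical Bernstein bound

The following lemma is the main step. Its constants do not depend on the prior or on $m$.

**Lemma S4.** *Let $u\in[0,1]$, $p\in(0,1)$, $d=\mathrm{kl}(u,p)$ and $\Delta=|w_j(u)-w_j(p)|/L$. Then*

$$|u-p|\,\Delta\le3d,\qquad u(1-u)\Delta^2\le\tfrac32d,\qquad p(1-p)\Delta^2\le\tfrac{15}2d.$$

*Proof.* By continuity we may assume $0<u<1$ and $u\ne p$. For $a=\alpha_j/m$ and $q\in(0,1)$, the arithmetic-geometric mean inequality gives

$$\frac{q(1-q)}{a+q}=1+2a-(a+q)-\frac{a(1+a)}{a+q}\le\big(\sqrt{1+a}-\sqrt a\big)^2=\tanh\frac{\log(1+1/a)}4\le\frac L4.$$

The same bound holds for $q(1-q)/(b+1-q)$ with $b=\beta_j/m$. Adding the two gives $q(1-q)w_j'(q)\le L/2$.

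Put $\theta=|\operatorname{logit}u-\operatorname{logit}p|$. The derivative bound gives $\Delta\le\theta/2$, and $|w_j|\le L$ gives $\Delta\le2$. Thus

$$\frac\Delta\theta\le\frac12,\qquad\Delta\,\frac{2+\theta}\theta\le3.\tag{S3}$$

For $\xi\in[0,\theta]$, let $q(\xi)$ be the point between $u$ and $p$ whose logit is at distance $\xi$ from that of $u$. Set $V=q(1-q)$ and $y=|q-u|$. Then $y'=V$ and $|V'|\le V$, and (S1) becomes $d=\int_0^\theta y(\xi)\,d\xi$.

The function $V(\xi)e^{-\xi}$ is nonincreasing. Its average over $[0,\xi]$ with exponential weight equals $y(\xi)/(e^\xi-1)$, which is therefore nonincreasing too. Hence

$$d\ge y(\theta)\int_0^\theta\frac{e^\xi-1}{e^\theta-1}\,d\xi=|u-p|\Big(1-\frac\theta{e^\theta-1}\Big)\ge|u-p|\,\frac\theta{2+\theta},$$

where we used $e^\theta-1\ge\theta+\theta^2/2$. With (S3), this is the first claim.

Next, $V(\xi)\ge u(1-u)e^{-\xi}$. Integrating twice gives

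$$d\ge u(1-u)\big(\theta-1+e^{-\theta}\big)\ge u(1-u)\frac{\theta^2}{2+\theta}.$$

The last step is equivalent to $\tanh(\theta/2)\le\theta/2$. The product of the two inequalities in (S3) now gives the second claim.

Finally, $p(1-p)\le u(1-u)+|u-p|$ and $\Delta\le2$, so $p(1-p)\Delta^2\le\frac32d+6d$. □

Let $f_*$ be the score (1) with each $\mu_j$ replaced by $p_j$. It takes values in $[0,1]$ and does not depend on the seed. Let $\sigma$ and $\hat\sigma_*$ be its standard deviations under $\mathcal D$ and under the empirical distribution of the seed. Its gap is

$$G_*:=\frac1m\sum_sf_*(x^s)-\mathbb E[f_*(x)]=\frac1{NL}\sum_j(\mu_j-p_j)w_j(p_j).$$

**Lemma S5.** *Almost surely,*

$$0\le G-G_*\le3\bar d,\qquad|\hat\sigma-\hat\sigma_*|\le\sqrt{3\bar d/2},\qquad\operatorname{sd}_{x\sim\mathcal D}\big(f_S(x)-f_*(x)\big)\le\sqrt{15\bar d/2}.$$

*Proof.* Let $\Delta_j=|w_j(\mu_j)-w_j(p_j)|/L$. Since $w_j$ is increasing, $G-G_*=\frac1N\sum_j|\mu_j-p_j|\Delta_j$.

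The function $f_S-f_*$ is affine in $x$, with coefficients $\pm\Delta_j/N$. Standard deviation is a seminorm, so the empirical standard deviation of $f_S-f_*$ is at most $\frac1N\sum_j\sqrt{\mu_j(1-\mu_j)}\,\Delta_j$, and this also bounds $|\hat\sigma-\hat\sigma_*|$. Likewise its standard deviation under $\mathcal D$ is at most $\frac1N\sum_j\sqrt{p_j(1-p_j)}\,\Delta_j$. Apply Lemma S4 and concavity of the square root. □

*Proof of Theorem 1.* Apply (F2) to $f_*$, and Lemma S1(c) to $\bar d$. Outside an event of probability at most $(3+2e)e^{-t}<\delta$,

$$|G_*|\le\hat\sigma_*\sqrt{2t/m}+3t/m\qquad\text{and}\qquad\bar d\le t/m.$$

Lemma S5 then gives

$$|G|\le\Big(\hat\sigma+\sqrt{\frac{3t}{2m}}\Big)\sqrt{\frac{2t}m}+\frac{6t}m=\hat\sigma\sqrt{\frac{2t}m}+\frac{(6+\sqrt3)t}m,$$

and $6+\sqrt3<8$.

We have $\hat\sigma\le1/2$ because $f_S\in[0,1]$. The seminorm property and Lemma S3 give $\hat\sigma\le\bar K/L\le\lambda(\rho)/L$. The coefficient vector of $f_*$ has squared norm at most $1/N$, so $\mathbb E\hat\sigma_*^2\le\sigma^2\le\kappa/N$. By Lemmas S5 and S1(c),

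$$\mathbb E\hat\sigma\le\sqrt{\kappa/N}+\sqrt{3\log(2e)/(2m)}\le\sqrt{\kappa/N}+2/\sqrt m.\qquad\square$$

*Proof of Theorem 2.* We tilt $\mathcal D$ toward low-scoring items by an amount that the seed cannot reliably detect. Let $Y(x)=f_*(x)-\mathbb E f_*$, so that $|Y|\le1$, and let $b=(\sqrt{2\tau}-5)_+$. Set $h=b/(b+\sigma\sqrt m)$ if $b\sigma>0$, and $h=0$ otherwise. In both cases

$$h\sigma\le\frac b{\sqrt m},\qquad h\sigma^2=(1-h)\frac{b\sigma}{\sqrt m}\ge\frac{b\sigma}{\sqrt m}-\frac{b^2}m.\tag{S4}$$

Define the distribution $\mathcal D'(x)=(1-hY(x))\mathcal D(x)$, which has the same support as $\mathcal D$. Let $A=\{T(S)>\mathbb E_{x\sim\mathcal D'}[f_S(x)]\}$. By assumption, $A$ has probability at most $\delta$ when the seed is drawn from $\mathcal D'$.

We claim that $\mathbb P(A)\le1/4$ when the seed is drawn from $\mathcal D$. This is immediate if $h=0$. Otherwise, consider the log-likelihood ratio $\ell=-\sum_s\log(1-hY(x^s))$. For $|y|\le h$,

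$$-\log(1-y)\le y+\frac{y^2}{2(1-h)},\qquad|\log(1-y)|\le\frac{|y|}{1-h}.$$

Since $mh^2\sigma^2/(1-h)^2=b^2$, we get $\mathbb E\ell\le b^2/2$ and $\operatorname{Var}\ell\le b^2$. Chebyshev's inequality and $\tau=(b+5)^2/2$ give

$$\mathbb P(A)\le\mathbb P\big(\ell>b^2/2+5b\big)+e^{b^2/2+5b}\,\delta\le\tfrac1{25}+e^{-25/2}<\tfrac14.$$

Each of the following fails with probability at most $1/25$:

$$|G_*|\le\frac{5\sigma}{\sqrt m},\qquad\Big|\frac1m\sum_sY(x^s)^2-\sigma^2\Big|\le\frac{5\sigma}{\sqrt m},\qquad\bar d\le\frac5m.$$

The first two follow from Chebyshev's inequality, using $\mathbb EY^4\le\sigma^2$. The third follows from Lemma S1(c), as $\log(50e)<5$. So with probability at least $1-\frac14-\frac3{25}>\frac12$, all three hold and $A$ does not occur. We work on this event.

By Lemma S5, $\mathbb E_{\mathcal D}f_S\le\bar f-G_*$. By the same lemma and the Cauchy–Schwarz inequality, $\operatorname{Cov}_{\mathcal D}(f_*,f_S)\ge\sigma^2-7\sigma/\sqrt m$. With (S4),

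$$T(S)\le\mathbb E_{\mathcal D}f_S-h\operatorname{Cov}_{\mathcal D}(f_*,f_S)\le\bar f-\frac{(b-5)\sigma}{\sqrt m}+\frac{b^2+7b}m.\tag{S5}$$

It remains to replace $\sigma$ by $\hat\sigma$. Let $\nu=(\frac1m\sum_sY(x^s)^2)^{1/2}$. The second inequality of our event gives $|\nu-\sigma|\le5/\sqrt m$. Since $\hat\sigma_*^2=\nu^2-G_*^2$ and $\sigma\le1/2$, we have $|\hat\sigma_*-\nu|\le|G_*|\le2.5/\sqrt m$. Lemma S5 gives $|\hat\sigma-\hat\sigma_*|\le\sqrt{7.5/m}$. Thus $|\hat\sigma-\sigma|\le11/\sqrt m$, and (S5) yields

$$T(S)\le\bar f-\frac{(b-5)\hat\sigma}{\sqrt m}+\frac{b^2+18b+55}m.$$

The theorem follows because $b-5\ge\sqrt{2\tau}-10$ and $b^2+18b\le4\tau$. □

### 2.3 The worst-case gap

The lower bounds use features that are all copies of one bit. Write $\bar w=\frac1N\sum_jw_j$ and $\tau=\log(1/\delta)$.

**Lemma S6.** *Let $\delta\le1/4$.*

*(a) $Q\ge(1-\delta^{1/m})\bar M/L$.*

*(b) If $u\in[1/2,1)$ is a multiple of $1/m$, $0<p<u$ and $2m\,\mathrm{kl}(u,p)<z_\delta^2$, then $Q\ge(u-p)\bar w(u)/L$.*

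*Proof.* Let $x$ be the all-ones vector with probability $p$, and the zero vector otherwise. Then $G=(\mu-p)\bar w(\mu)/L$, where $m\mu\sim\mathrm{Bin}(m,p)$.

If $p>\delta^{1/m}$, then with probability greater than $\delta$ we have $\mu=1$ and $G=(1-p)\bar M/L$. Letting $p\downarrow\delta^{1/m}$ proves (a).

For (b), (F3) gives $\mathbb P(\mu\ge u)>\delta$. On this event $G\ge(u-p)\bar w(u)/L$, because $\bar w$ is increasing and $\bar w(u)\ge0$ by Lemma S3. □

The seed in (a) has $\hat\sigma=0$. This shows that the term of order $t/m$ in Theorem 1 cannot be removed.

*Proof of Theorem 3.* Condition (S2) on a large event and apply Jensen's inequality to each term. By Lemma S1(b), the conditional mean of $|G|$ is at most $\big(\bar K\sqrt{2t/m}+\bar M(1-e^{-t/m})\big)/L$. Lemma S1(a) and the deterministic bound $|G|\le\bar M/L$ give $Q\le B$.

For the lower bound, $\delta\le1/4$ implies $3<t\le3\tau$. By Lemma S6(a) and concavity,

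$$Q\ge\frac{\bar M}{3L}\big(1-e^{-t/m}\big).\tag{S6}$$

If $t\ge m$, this is at least $\bar M/(5L)\ge B/5$.

Suppose $t<m$, so that $m\ge4$ and $u=\lceil2m/3\rceil/m\in[2/3,4/5]$. Take $p=u-y$ with $0<y<\frac25\min\{1,z_\delta/\sqrt m\}$. On $[p,u]\subset[1/5,4/5]$ we have $q(1-q)\ge4/25$, so (S1) gives $2m\,\mathrm{kl}(u,p)\le25my^2/4<z_\delta^2$. By Lemma S3, $\bar w(u)\ge\bar K$. Lemma S6(b) therefore gives

$$Q\ge\frac{2\bar K}{5L}\min\Big\{1,\frac{z_\delta}{\sqrt m}\Big\}.\tag{S7}$$

The ratio $z_\delta/\sqrt{2t}$ is positive and continuous for $\delta\in(0,1/4]$, and it tends to 1 as $\delta\to0$. It is thus bounded below by a positive constant. Since also $\sqrt{2t/m}<\sqrt2$, the minimum in (S7) is at least a universal multiple of $\sqrt{2t/m}$. Averaging (S6) and (S7) completes the proof. □

To obtain (5), suppose that all $\alpha_j$ and $\beta_j$ are equal. Then $\bar M=L$, and in the proof of Lemma S3 we have $\phi=0$ and $k=\tanh(L/2)$. Hence $\bar K/L\asymp\tanh(L/2)/L\asymp1/(1+L)$.

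*Proof of Theorem 4.* Write $\lambda=\lambda(\rho_0)$ and $r=\tau/m$. Consider any sequence of problems with $m\to\infty$, in which $N$, $\delta$ and the admissible prior may vary. It suffices to show that $\limsup Q/F\le1$ in (a) and $\liminf Q/F\ge1$ in (b). Passing to a subsequence, we may assume that $\delta\to\delta_0\in[0,1/4]$ and $r\to r_0\in[0,\infty]$. Note that $L\to\infty$.

*Part (a) when $\delta_0>0$.* The variable $LG_*$ is the average of $m$ independent copies of $W=\frac1N\sum_j(x_j-p_j)w_j(p_j)$. We have $\mathbb E|x_j-p_j|^3\le p_j(1-p_j)$. Minkowski's inequality and Lemma S3 therefore give

$$\|W\|_2\le\lambda,\qquad\|W\|_3\le\sup_{0<p<1}\big(p(1-p)\big)^{1/3}\big(\rho_0+|\operatorname{logit}p|\big)<\infty.$$

Fix $z>z_{\delta_0}$. Then

$$\mathbb P\big(\sqrt m\,LG_*>\lambda z\big)\le1-\Phi(z)+O(m^{-1/2}).$$

Indeed, if $\|W\|_2^2\le\lambda^2z^2(1-\Phi(z))$, this is Chebyshev's inequality. Otherwise $\|W\|_2$ is bounded away from zero, and it follows from (F4) and $\|W\|_2\le\lambda$.

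Lemmas S5 and S1(c), with Markov's inequality, give $\mathbb P(G-G_*>m^{-3/4})\to0$. Since $1-\Phi(z)<\delta_0$, we eventually have

$$Q\le\frac{\lambda z}{\sqrt mL}+m^{-3/4}.$$

Thus $\limsup Q/F\le z/z_{\delta_0}$. Let $z\downarrow z_{\delta_0}$.

*Part (a) when $\delta_0=0$.* Define $H(d)=\max\{\lambda\sqrt{2d}/L,\ 1-e^{-d}\}$. By Lemma S2,

$$\frac{|u-p|\,|w_j(u)|}L\le\left(\frac{\sqrt{u(1-u)}\,|w_j(u)|}\lambda+\frac{|w_j(u)|}L\right)H\big(\mathrm{kl}(u,p)\big).$$

Both fractions in parentheses are at most 1, and by Lemma S3 one of them is always small. If $|\operatorname{logit}u|\le\sqrt L$, the second is at most $(\rho_0+\sqrt L)/L$. Otherwise the first is at most $\sup_{\xi\ge\sqrt L/2}(\xi+\rho_0/2)/(\lambda\cosh\xi)$. Both bounds tend to zero. Hence, with a deterministic $o(1)$,

$$|G|\le(1+o(1))\,\frac1N\sum_jH(d_j).$$

The function $H$ is increasing, and $H(d)/d$ is nonincreasing. Therefore $H(d_j)\le H(r)\big(1+(md_j-\tau)_+/\tau\big)$. Lemma S1(b) with $\xi=\tau$, followed by Lemma S1(a), gives

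$$Q\le(1+o(1))(1+2/\tau)H(r).$$

Here $\tau\to\infty$, $z_\delta\sim\sqrt{2\tau}$ and $e^{-r}=\delta^{1/m}$. Together with $Q\le1$, this proves (a).

*Part (b).* For this prior $\bar M=L$, so Lemma S6(a) gives $Q\ge1-e^{-r}$. If $r_0=\infty$, then $Q\to1$ and we are done. If $0<r_0<\infty$, then $z_\delta\le\sqrt{2\tau}$ shows that $\lambda z_\delta/(\sqrt mL)\to0$, so eventually $F=1-e^{-r}\le Q$.

Suppose $r_0=0$, so that $z_\delta/\sqrt m\to0$. The function $(\xi+\rho_0/2)/\cosh\xi$ has positive derivative at 0, so the maximum defining $\lambda$ is attained at some $u_*\in(1/2,1)$. Fix $\eta\in(0,1)$, and put

$$u=\frac{\lceil mu_*\rceil}m,\qquad p=u-(1-\eta)z_\delta\sqrt{\frac{u_*(1-u_*)}m}.$$

Both $u$ and $p$ tend to $u_*$. By (S1), $2m\,\mathrm{kl}(u,p)=(1+o(1))(1-\eta)^2z_\delta^2$, which is eventually less than $z_\delta^2$. Also $\bar w(u)\to\rho_0+\operatorname{logit}u_*$. Lemma S6(b) gives

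$$Q\ge(1-\eta-o(1))\frac{\lambda z_\delta}{\sqrt mL}.$$

Combining this with $Q\ge1-\delta^{1/m}$ and letting $\eta\downarrow0$ proves (b). □
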